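# Minimax risk of linear regression with a sparsified design and bounded correlations

Claude

*Autonomous unpublished manuscript*

## 1 Notation

The data are $n$ independent copies of $(X,Y)$, where $X\in\mathbb R^p$ and $Y=X^T\beta^*+\epsilon$. The noise is independent of $X$, with mean zero and variance at most $\sigma^2$. Each entry of the design is kept with probability $\theta$, independently of everything else:

$$\widetilde X_{ij}=Z_{ij}X_{ij},\qquad \mathring X_{ij}=\widetilde X_{ij}/\theta,\qquad Z_{ij}\overset{iid}{\sim}\mathrm{Ber}(\theta).$$

Boldface denotes the corresponding $n\times p$ matrices. We write

$$\Sigma=\mathbb EXX^T,\qquad \Delta=\Sigma-I,\qquad \rho=\frac{m^2}{n\theta^2},\qquad \|\xi\|_{L^2}=(\mathbb E\|\xi\|^2)^{1/2}.$$

**Assumption:** $\|X\|\le m$ almost surely and $\operatorname{diag}(\Sigma)=I$. In particular $m^2\ge p$.

Let $\mathcal P$ be the class of such models with $\|\beta^*\|\le B$ and $\|\Delta\|\le\tau$. Its minimax risk, over estimators that see $\widetilde{\mathbf X}$, $Z$ and the responses, is

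$$\mathcal M=\inf_{\widehat\beta}\sup_{\mathcal P}\mathbb E\|\widehat\beta-\beta^*\|^2. \tag{1}$$

The source note studies $\widetilde\beta=(\widetilde{\mathbf X}^T\widetilde{\mathbf X})^{-1}\widetilde{\mathbf X}^TY$ for constant $\theta$ and $m=O(\sqrt p)$. Apart from eigenvalue factors, its final theorem bounds the squared error in probability by

$$\frac{\sigma^2p}{n\theta}+\frac{B^2p\log p}{n\theta^2}+(1-\theta)^2\tau^2B^2. \tag{2}$$

We replace (2) by

$$\mathcal R=\frac{\sigma^2p}{n\theta}+\frac{(1-\theta)m^2B^2}{n\theta}+\frac{(1-\theta)^2\tau^2B^2}{1+n\theta^2\tau^2/m^2}. \tag{3}$$

The main result, in Section 6, shows that $\mathcal M\asymp\mathcal R$. It also shows that $\mathcal M=(1+o(1))\mathcal R$ if either $\tau\to0$ or $n\theta^2/m^2\to0$. One pass over the stored entries attains this risk. The result assumes that:

- $\theta\ge1/p$, and $\theta$, $\tau$ and $p/m^2$ are at most a constant smaller than one;
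- $\log n=o(p)$;
- $m^2/(n\theta)\to0$ and $\sigma^2p/(n\theta)=o(B^2)$.

The case $\sigma=0$ is included. The finite-sample upper bounds in Sections 3 and 4 need none of these conditions.

The closest earlier result is due to Risebrow and Berrett (2026), building on Loh and Wainwright (2012) and Wang et al. (2019). For well-conditioned sub-Gaussian designs and $B\lesssim\sigma$, they obtain the minimax rate $\sigma^2p/(n\theta)+B^2p/(n\theta^2+N)$ up to constants. Here $N$ counts additional complete unlabelled rows, so $N=0$ in our setting. Formula (3) adds the dependence on $\tau$ and $m$, covers arbitrarily high signal-to-noise ratios, and has the exact constant in the two regimes above. When $m^2\asymp p$ it can be smaller than their rate by a factor of order $\theta$, and it can tend to zero when $n\theta^2\ll p$. Zero imputation itself has been analyzed by Chandrasekher et al. (2020) and Ayme et al. (2023).

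## 2 Decomposition

The matrix

$$S_i=\mathring X_i\mathring X_i^T-(1-\theta)\operatorname{diag}(\mathring X_i\mathring X_i^T)$$

is the usual unbiased estimate of $\Sigma$ (see Loh and Wainwright, 2012). For a weight $t\in[\theta,1]$, put

$$A_i=(1-t)I+tS_i,\qquad H=\mathbb EA_i=I+t\Delta .$$

At $t=\theta$, $H$ is the mean of $\widetilde{\mathbf X}^T\widetilde{\mathbf X}/(n\theta)$. At $t=1$ it is $\Sigma$. Thus $t$ interpolates between the population equations of $\widetilde\beta$ and the unbiased ones.

Suppose $\lambda_-I\preceq\Sigma\preceq\lambda_+I$, and that $\mu=1-t+t\lambda_-$ is positive. Set

$$n_0=\frac{4\lambda_+t^2m^2}{\theta^2\mu^2},\qquad N_i=n_0+i,\qquad \kappa=\frac{n_0}{n}=\frac{4\lambda_+t^2\rho}{\mu^2}.$$

Our estimator is $\widehat\beta_t=\beta^{(n)}$, where $\beta^{(0)}=0$ and

$$\beta^{(i)}=\beta^{(i-1)}+\frac{\mathring X_iY_i-A_i\beta^{(i-1)}}{\mu N_i}. \tag{4}$$

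Each step rescales the iterate and then changes only the coordinates kept in row $i$. If the scale is stored separately, the total cost is $O(n+p+\operatorname{nnz}(\widetilde{\mathbf X}))$ arithmetic operations.

N.B. Shrinkage toward the identity is from Ledoit and Wolf (2004), and Yu et al. (2020) use it for regression with missing blocks. At $t=1$, (4) uses the debiased stochastic gradient of Ma and Needell (2019) and Sportisse et al. (2020).

Let $e_i=\beta^{(i)}-\beta^*$ and $g_i=\mathring X_iY_i-A_i\beta^*$. Then

$$N_ie_i=Q_iN_{i-1}e_{i-1}+\frac{g_i-(A_i-H)e_{i-1}}{\mu},\qquad Q_i=I-\frac{H/\mu-I}{N_{i-1}}.$$

We have $\mu I\preceq H\preceq\lambda_+I$, $\mu\le1\le\lambda_+$ and $n_0\ge4\lambda_+/\mu^2\ge4$. Hence $0\preceq Q_i\preceq I$. The products $\Phi_{ik}=Q_k\cdots Q_{i+1}$ are therefore deterministic contractions, and

$$N_ke_k=-n_0\Phi_{0k}\beta^*+\frac1\mu\sum_{i\le k}\Phi_{ik}g_i-F_k,\qquad F_k=\frac1\mu\sum_{i\le k}\Phi_{ik}(A_i-H)e_{i-1}. \tag{5}$$

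The middle term determines the risk. We split its summands as

$$g_i=\zeta_i+(1-t)U_i+tW_i, \tag{6}$$

where

$$\zeta_i=\mathring X_i\epsilon_i,\qquad U_i=\mathring X_iX_i^T\beta^*-\beta^*,\qquad W_i=\mathring X_iX_i^T\beta^*-S_i\beta^*.$$

## 3 Bias

In (6), only $U_i$ has a nonzero mean, and only $W_i$ can have variance of order $\theta^{-2}$. We drop the row index when discussing a single row.

**Lemma 1.** *We have $\mathbb E\zeta=\mathbb EW=0$ and $\mathbb EU=\Delta\beta^*$. The vectors $\zeta$, $U-\mathbb EU$ and $W$ are orthogonal in $L^2$, and*

$$\mathbb E\|\zeta\|^2\le\frac{\sigma^2p}{\theta},\qquad \mathbb E\|U-\mathbb EU\|^2\le\frac{m^2}{\theta}\beta^{*T}\Sigma\beta^*,\qquad \mathbb E\|W\|^2=\frac{1-\theta}{\theta^2}\sum_kM_k\beta_k^{*2},$$

*where $M_k=\mathbb E[X_k^2(\|X\|^2-X_k^2)]\le m^2$. Moreover, for every fixed $x$,*

$$\mathbb E\|(S-\Sigma)x\|^2\le \frac{m^2\|\Sigma\|}{\theta^2}\|x\|^2. \tag{7}$$

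*Proof.* The claims involving $\zeta$ follow from independence of the noise and $\mathbb E[\|\mathring X\|^2\mid X]=\|X\|^2/\theta$. Also $\mathbb E[\mathring X\mid X]=X$, which gives the mean of $U$. Its total variance is at most

$$\mathbb E\|\mathring X\|^2(X^T\beta^*)^2\le m^2\beta^{*T}\Sigma\beta^*/\theta.$$

Since $S_{jj}=\mathring X_jX_j$,

$$W_j=\mathring X_j\sum_{k\ne j}(X_k-\mathring X_k)\beta_k^*. \tag{8}$$

Given $(X,Z_j)$, this has mean zero and second moment $\mathring X_j^2\frac{1-\theta}{\theta}\sum_{k\ne j}X_k^2\beta_k^{*2}$. Summing over $j$ gives $\mathbb E\|W\|^2$. The coordinate $U_j$ is a function of $(X,Z_j)$, so it is uncorrelated with $W_j$.

Finally, $(S-\Sigma)\beta^*=U-\mathbb EU-W$. Apply the preceding bounds with $x$ in place of $\beta^*$, and use $\theta\|\Sigma\|+1-\theta\le\|\Sigma\|$, to get (7). □

### 3.1 The unnormalized estimator

The same calculation sharpens the source's bias bound without changing its estimator.

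**Theorem 2.** *Suppose $\mu_0=\theta\lambda_{\min}(\Sigma)+1-\theta>0$ and, for some $\delta\in(0,1)$,*

$$\gamma=\sqrt{\frac{2m^2\log(p/\delta)}{n\theta\mu_0}}<1.$$

*Let $K_0=\max_j\mathbb EX_j^4\le m^2$. There is an event $\mathcal E$, determined by $\widetilde{\mathbf X}$ and of probability at least $1-\delta$, such that*

$$\mathbb E\big[\|\widetilde\beta-\beta^*\|^21_{\mathcal E}\big]\le\frac{\sigma^2p}{n\theta(1-\gamma)\mu_0}+\frac{(1-\theta)^2\|\Delta\beta^*\|^2+\frac{1-\theta}{n\theta}\big(m\|\Sigma\|^{1/2}+K_0^{1/2}\big)^2\|\beta^*\|^2}{(1-\gamma)^2\mu_0^2}. \tag{9}$$

N.B. The middle term of (2) has lost its logarithm and one power of $1/\theta$, and has gained a factor $1-\theta$. The source asks how $\theta$ may depend on $n$ and $p$. Here any dependence with $\gamma<1$ is allowed.

*Proof.* The matrix $\widehat H=\widetilde{\mathbf X}^T\widetilde{\mathbf X}/(n\theta)$ is a sum of independent positive semidefinite matrices of norm at most $m^2/(n\theta)$, and $\lambda_{\min}(\mathbb E\widehat H)=\mu_0$. Let $\mathcal E=\{\widehat H\succeq(1-\gamma)\mu_0I\}$. As in the source, the matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1) gives

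$$\mathbb P(\mathcal E^c)\le p\exp\big(-\gamma^2n\theta\mu_0/(2m^2)\big)=\delta.$$

Given the design and mask, the noise contributes at most $\sigma^2\operatorname{tr}(\widehat H^{-1})/(n\theta)$. This yields the first term of (9).

The remaining error is $\widehat H^{-1}$ applied to the average over rows of

$$\mathring X(X-\widetilde X)^T\beta^*=(1-\theta)U'+\theta W,\qquad U'_j=\mathring X_j(X^T\beta^*-X_j\beta_j^*).$$

As in Lemma 1, $U'$ has mean $\Delta\beta^*$ and is orthogonal to $W$. Minkowski's inequality gives

$$\|U'\|_{L^2}\le\theta^{-1/2}\big(m\|\Sigma\|^{1/2}+K_0^{1/2}\big)\|\beta^*\|.$$

Together with $\theta^2\mathbb E\|W\|^2\le(1-\theta)m^2\|\beta^*\|^2$, this bounds the second moment of the average by the last numerator in (9). □

## 4 Variance

We return to $\widehat\beta_t$. Put $d=\|\mathbb Eg\|$ and $V=\mathbb E\|g-\mathbb Eg\|^2$. By Lemma 1, $d^2+V/n\le R_t$, where

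$$R_t=\frac{\sigma^2p}{n\theta}+(1-t)^2\Big(\|\Delta\beta^*\|^2+\theta\rho\,\beta^{*T}\Sigma\beta^*\Big)+t^2(1-\theta)\rho\|\beta^*\|^2. \tag{10}$$

It remains to control $F_n$ in (5). This needs only second moments.

**Lemma 3.** *We have $\mathbb E\|e_n\|^2\le6\kappa^2\|\beta^*\|^2+6R_t/\mu^2$. If $\kappa\le1$, then also*

$$n^{-2}\,\mathbb E\|F_n\|^2\le2\kappa^2\|\beta^*\|^2+2\sqrt\kappa\,R_t/\mu^2.$$

*Proof.* The summands of $F_k$ are martingale differences. By (7) and the definition of $n_0$,

$$\mathbb E\|F_k\|^2\le\frac{n_0}{4}\sum_{l=0}^{k-1}\mathbb E\|e_l\|^2. \tag{11}$$

Let $y_k=N_k^2\,\mathbb E\|e_k\|^2$ and $G_k=(n_0\|\beta^*\|+kd/\mu)^2+2kV/\mu^2$. Separating the mean of (5) from its two centered parts gives

$$y_k\le G_k+\frac{n_0}{2}\sum_{l<k}\frac{y_l}{N_l^2}.$$

The sequence $G_k$ is nondecreasing, and $\sum_{l\ge0}N_l^{-2}\le5/(4n_0)$ because $n_0\ge4$. Since $1+\frac58\cdot3\le3$, induction gives $y_k\le3G_k$. Thus

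$$\mathbb E\|e_l\|^2\le\frac{6n_0^2\|\beta^*\|^2}{N_l^2}+\frac{6d^2}{\mu^2}+\frac{6V}{\mu^2N_l}.$$

Taking $l=n$ proves the first claim. For the second, substitute this into (11) and use $\sum_{l<n}N_l^{-1}\le\frac54\log(1+1/\kappa)\le\frac54\kappa^{-1/2}$. □

### 4.1 Combining the bounds

**Theorem 4.** *For all $n,p\geq 1$, $\theta\in(0,1]$ and $t\in[\theta,1]$, with $\lambda_\pm$ and $\mu>0$ as in Section 2,*

$$\|\widehat\beta_t-\beta^*\|_{L^2}\le(1+2\kappa^{1/4})\frac{\sqrt{R_t}}{\mu}+3\kappa\|\beta^*\|. \tag{12}$$

*Proof.* For $\kappa>1$, use the first claim of Lemma 3. For $\kappa\le1$, take $k=n$ in (5) and divide by $N_n\ge n$. The first term has norm at most $\kappa\|\beta^*\|$. The second has $L^2$ norm at most $\sqrt{d^2+V/n}/\mu$. Lemma 3 bounds the third. □

## 5 Lower Bound

In this section and the next, all parameters may vary along a sequence. For a fixed $c_0>0$ we require

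$$\frac1p\le\theta\le1-c_0,\qquad 0\le\tau\le1-c_0,\qquad m^2\ge(1+c_0)p,$$

$$\log n=o(p),\qquad \frac{m^2}{n\theta}\to0,\qquad \frac{\sigma^2p}{n\theta B^2}\to0. \tag{13}$$

These conditions force $n,p\to\infty$. The positive constants $c,C$ may depend on $c_0$ and on other quantities declared fixed.

We first pass to a Gaussian experiment. Fix $0<\eta<c_0/2$ and let $\pi=(1+\eta)p/m^2$, which is bounded away from one. With probability $\pi$ a row is *active* and $X\sim N(0,\Sigma/\pi)$. Otherwise $X=0$. The noise is $N(0,\sigma^2)$, and the estimator is told which rows are active. Rows whose masks belong to a prescribed set of probability at most $e^{-cp}$ are discarded.

**Lemma 5.** *Assume (13). Consider a prior under which $\Sigma\succ0$, $\operatorname{diag}(\Sigma)=I$ and $\|\beta^*\|\le B$ always hold, and $\|\Delta\|\le\tau$ holds with probability at least $1-e^{-cp}$. Its Bayes risk in the Gaussian experiment is at most $\mathcal M+o(\mathcal R)$.*

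*Proof.* Fix $\Sigma$ with $\|\Delta\|\le\tau$. Under the mixture law above, put

$$\Xi=\mathbb E[XX^T1_{\|X\|>m}],\qquad q_0=\mathbb P(\|X\|>m),\qquad q_1=\operatorname{tr}(\Xi)/m^2\ge q_0.$$

For an active row, $\|X\|>m$ means that a $N(0,\Sigma)$ vector has squared norm above $(1+\eta)p$. Since $\operatorname{tr}\Sigma=p$ and $\|\Sigma\|\le2$, Gaussian concentration and Cauchy–Schwarz give $q_1\le Ce^{-cp}$.

Remove all mass outside the ball of radius $m$, and remove mass $q_1-q_0$ from the atom at zero. For each pair $(\lambda,x)$ in an orthonormal eigendecomposition of $\Xi$, add mass $\lambda/(2m^2)$ at each of $\pm mx$. The new law is supported in the ball and has second moment exactly $\Sigma$. It therefore defines a member of $\mathcal P$, at total variation distance at most $q_1$ per row.

Projection onto the ball of radius $B$ improves any estimator, so we may assume the loss is at most $4B^2$. Changing the row law, discarding the exceptional masks, and including the exceptional parameters then alter its average risk by at most $CB^2ne^{-cp}$. This is $o(\mathcal R)$, because $\mathcal R\ge c_0B^2/n$ and $\log n=o(p)$. □

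For small $\tau$ we use the van Trees inequality (Gill and Levit, 1995) in the following form. Take a regular model, a smooth compactly supported prior with finite Fisher information, a constant directional derivative $\partial$, and a smooth real parameter $\varphi$. Every estimator satisfies

$$\mathbb E(\widehat\varphi-\varphi)^2\ge\frac{(\mathbb E\,\partial\varphi)^2}{\mathbb E(\partial\log\text{likelihood})^2+\mathbb E(\partial\log\text{prior})^2}, \tag{14}$$

where the expectations include the prior. Perturbing $\Sigma$ together with $\beta^*$ is an idea from Wang et al. (2019). Obtaining a sharp constant from a nearly Gaussian prior on a ball goes back to Pinsker (1980).

**Lemma 6.** *Assume (13) and $\tau\to0$. Then $\mathcal M\ge(1-o(1))\mathcal R$.*

*Proof.* **The family.** Split the columns into sets $J$ and $J'$ of sizes $p_1=\lceil\eta p\rceil$ and $p_2=p-p_1$. Let $b=1_J/\sqrt{p_1}$ and $B'=(1-\eta)B$. For small vectors $u,h$ supported on $J'$, put $w=u+h$ and

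$$\Sigma=I+ub^T+bu^T,\qquad \beta^*=B'\big(\alpha(b-u)+w\big),\qquad \alpha=\sqrt{\frac{1-\|w\|^2}{1-\|u\|^2}}.$$

Then $\operatorname{diag}(\Sigma)=I$ and $\|\Delta\|=\|u\|$. Direct multiplication gives

$$\Sigma\beta^*=B'(w+\psi b),\qquad \beta^{*T}\Sigma\beta^*=B'^2, \tag{15}$$

where $\psi=\sqrt{(1-\|u\|^2)(1-\|w\|^2)}+u^Tw$.

**The prior.** Fix a smooth, symmetric, compactly supported density with variance less than one and Fisher information at most $1+\eta$. A sufficiently wide smooth cutoff of a normal density with variance slightly below one has these properties. Let $\xi_j,\xi_j'$ be independent draws from it, and set

$$u_j=\tau\xi_j/\sqrt{p_2},\qquad h_j=r\xi'_j/\sqrt{p_2},\qquad r=(\mathcal R/B^2)^{1/4}.$$

Our assumptions give $r\to0$. Uniformly over the prior, the coordinates of $u$ and $h$ are thus $o(p^{-1/2})$, and $\|\beta^*\|=(1+o(1))B'\le B$. Hoeffding's inequality gives $\|u\|\le\tau$ with probability at least $1-e^{-cp}$.

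**The information in a row.** Let $T$ be the set of kept columns and $a=|T\cap J|/p_1$. Discard the row if $1-a<(1-\eta)(1-\theta)$. This has probability at most $e^{-cp}$, so Lemma 5 applies.

For an active row, define

$$G=\sqrt\pi X,\qquad y=\frac{\sqrt\pi Y}{B'},\qquad s=\sum_{l\in T\cap J}b_lG_l,\qquad \nu_a=1-a+\frac{\pi\sigma^2}{B'^2}.$$

Write $\nu=\nu_\theta\ge c_0$. Rows that are not discarded have $\nu_a\ge(1-\eta)\nu$.

The component of $G_{T\cap J}$ orthogonal to $b$ is standard normal and independent of the other observations. All the information is therefore in

$$\Big(G_{T\cap J'},\ \frac{s}{\sqrt a},\ \frac{y-s}{\sqrt{\nu_a}}\Big).$$

If $a=0$, the middle entry is read as an independent standard normal. Label the last two entries $s$ and $y$. By (15), this Gaussian vector has covariance $I+E$. Up to symmetry, the only nonzero entries of $E$ are

$$E_{ls}=\sqrt a\,u_l,\qquad E_{ly}=\frac{h_l+(1-a)u_l}{\sqrt{\nu_a}}\qquad(l\in T\cap J'),$$

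$$E_{sy}=-\frac{\sqrt a(1-\psi)}{\sqrt{\nu_a}},\qquad E_{yy}=\frac{2a(1-\psi)}{\nu_a}.$$

In particular $\|E\|=o(1)$ uniformly, and the model is regular even if $\sigma=0$.

Fix $j\in J'$ and $z\in[0,1/c_0]$, and take $\partial=\partial_{h_j}-z\,\partial_{u_j}$. Then, uniformly,

$$\partial\beta_j^*=(1+o(1))B',\qquad |\partial\psi|\le C(|u_j|+|w_j|)=o(p^{-1/2}).$$

The Fisher information in this direction is $\frac12\operatorname{tr}[((I+E)^{-1}\partial E)^2]\le(\frac12+o(1))\|\partial E\|_F^2$. It is consequently at most

$$\frac{1+o(1)}{1-\eta}\,1_{j\in T}\Big(az^2+\frac{(1-z(1-a))^2}{\nu}\Big)+\frac{o(1)\,a}{p\nu}. \tag{16}$$

Define

$$\mathcal I=\theta^2z^2+\frac{\theta(1-z(1-\theta))^2}{\nu}.$$

The variable $a$ is independent of $1_{j\in T}$, with mean $\theta$ and variance $\theta(1-\theta)/p_1$. Hence the indicator times the bracket in (16) has mean

$$\mathcal I+\frac{\theta^2z^2(1-\theta)}{p_1\nu}\le(1+1/p_1)\,\mathcal I.$$

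Cauchy–Schwarz and $\nu\ge1-\theta$ give

$$1\le\mathcal I\Big(\frac{(1-\theta)^2}{\theta^2}+\frac\nu\theta\Big)\le\frac{\mathcal I\nu}{\theta^2}.$$

Since $\theta p\ge1$, the last term in (16) has mean $o(\mathcal I)$. The information in the whole sample is therefore at most $(1+o(1))n\pi\mathcal I/(1-\eta)$. The prior contributes at most $(1+\eta)p_2(r^{-2}+z^2\tau^{-2})$.

**The direction.** Set

$$v_1=\frac{\nu}{n\pi\theta},\qquad v_2=\frac{\tau^2}{n\pi\theta^2\tau^2+p_2},\qquad v=v_1+(1-\theta)^2v_2,\qquad z=\frac{(1-\theta)v_2}{v}.$$

Then $z\le1/c_0$. If $\tau=0$, both $u$ and $z$ vanish, and we read $z^2/\tau^2$ as zero. Substitution gives

$$n\pi\mathcal I+\frac{p_2z^2}{\tau^2}=\frac1v,\qquad p_2B'^2v=(1+O(\eta)+o(1))\,\mathcal R,$$

with an absolute constant in $O(\eta)$. The second identity shows that $p_2v\asymp r^4$, so $p_2/r^2=o(1/v)$.

By (14), each coordinate in $J'$ has Bayes risk at least $(1-O(\eta)-o(1))B'^2v$. Sum over $J'$, apply Lemma 5, and let $\eta\downarrow0$. □

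When the design is very sparse, a different prior gives the constant without requiring small $\tau$.

**Lemma 7.** *Assume (13), $\rho\to\infty$ and $\tau\to\tau_\infty>0$. Then $\mathcal M\ge(1-o(1))\mathcal R$.*

*Proof.* Since $\theta\rho\to0$, we have $\theta\to0$ and $\mathcal R=(1+o(1))\tau_\infty^2B^2$.

Fix $0<\tau'<\tau_\infty$. Take $|J|=\lceil p/2\rceil$, with $J'$, $p_2$ and $b$ defined as before. Let $u$ have independent uniform entries $\pm p_2^{-1/2}$ on $J'$ and be zero elsewhere. Put

$$\beta^*=B\big(\sqrt{1-\tau'^2}\,b-\tau'u\big),\qquad \chi=\frac{\tau'(1-\tau'^2+\tau'^2/p_2)}{\sqrt{1-\tau'^2}},$$

$$\Sigma=I+\operatorname{offdiag}\big(\tau'^2(bb^T-uu^T)+\chi(ub^T+bu^T)\big).$$

Then $\|\beta^*\|=B$ and $\|\Delta\|=\sqrt{\tau'^4+\chi^2}+O(1/p)\to\tau'$. The choice of $\chi$ makes $(\Sigma\beta^*)_j=0$ for every $j\in J'$.

In an active row, distinct covariates have correlation $O(1/p)$, and each has correlation $O(p^{-1/2})$ with $Y$. For a small fixed $c_1$, the correlation matrix of $(X_T,Y)$ is therefore at least $I/2$ whenever $|T|\le c_1p$. Discard the other masks. Their probability is at most $e^{-cp}$, so Lemma 5 applies.

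Changing the sign of $u_j$ has the same effect on the law as changing the sign of $X_j$. It is visible only in active rows with $j\in T$. In such a row, let $r_T^2$ be the squared multiple correlation of $X_j$ with $(X_{T\setminus j},Y)$. Since $X_j$ is uncorrelated with $Y$,

$$r_T^2\le C|T\setminus j|/p^2.$$

The sign change negates the conditional mean of $X_j$, so the Kullback–Leibler divergence is $2r_T^2/(1-r_T^2)$. Over the whole sample, the divergence is at most

$$Cn\pi\theta^2/p\le C/\rho\to0.$$

By Pinsker's inequality the total variation distance also tends to zero. Two equally likely values $\pm x$ have Bayes squared error at least $x^2(1-\mathrm{TV})$. Conditioning on the other signs, each $j\in J'$ thus contributes at least $(1-o(1))\tau'^2B^2/p_2$. Sum over $j$ and let $\tau'\uparrow\tau_\infty$. □

## 6 Linear Regression Result

**Theorem 8.** *Assume (13). Run (4) with $\lambda_\pm=1\pm\tau$ and*

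$$t=\theta+(1-\theta)\frac{\tau^2}{\tau^2+\rho}. \tag{17}$$

*Then*

$$\mathcal M\asymp\sup_{\mathcal P}\mathbb E\|\widehat\beta_t-\beta^*\|^2\asymp\mathcal R.$$

*If in addition $\min(\tau,\,n\theta^2/m^2)\to0$, then both risks equal*

$$(1+o(1))\left[\frac{\sigma^2p}{n\theta}+\frac{(1-\theta)m^2B^2}{n\theta}+\frac{(1-\theta)^2\tau^2B^2}{1+n\theta^2\tau^2/m^2}\right].$$

*The estimator uses neither $B$ nor $\sigma$.*

*Proof.* The weight (17) minimizes $(1-t)^2(\tau^2+\theta\rho)+t^2(1-\theta)\rho$. At this weight,

$$\begin{aligned}\mathcal R&=\frac{\sigma^2p}{n\theta}+B^2\big[(1-t)^2(\tau^2+\theta\rho)+t^2(1-\theta)\rho\big]\\&=\frac{\sigma^2p}{n\theta}+B^2\,\frac{(\tau^2+\theta\rho)(1-\theta)\rho}{\tau^2+\rho}.\end{aligned} \tag{18}$$

On $\mathcal P$ we have $\beta^{*T}\Sigma\beta^*\le(1+\tau)B^2$. Also $\tau\theta\rho\le\frac12\sqrt{\theta\rho}\,(\tau^2+\theta\rho)$. Comparing (10) with (18) gives

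$$R_t\le\big(1+\tfrac12\sqrt{\theta\rho}\big)\mathcal R=(1+o(1))\mathcal R.$$

Next, $\mu=1-t\tau\ge c_0$, so $\kappa\le Ct^2\rho$. By (18), this implies $\kappa B^2\le C\mathcal R$. Theorem 4 now yields

$$\sup_{\mathcal P}\|\widehat\beta_t-\beta^*\|_{L^2}\le\Big[(1+o(1))\frac{1+2\kappa^{1/4}}{1-t\tau}+C\sqrt\kappa\Big]\sqrt{\mathcal R}.$$

From (17), $t\sqrt\rho\le\sqrt{\theta\rho}+\min(\tau,\rho^{-1/2})$. Hence $\kappa$ is bounded, which proves the upper bound in order. If $\tau\to0$ or $\rho\to\infty$, then $\kappa\to0$ and $t\tau\to0$, so the bracket tends to one.

Suppose $\min(\tau,1/\rho)\to0$. Every subsequence has a further subsequence covered by Lemma 6 or Lemma 7. On it the upper and lower bounds match, which proves the exact formula.

For the lower bound in order, suppose $\mathcal M/\mathcal R\to0$ along a subsequence. Choose $\delta\downarrow0$ slowly enough that $\mathcal M/(\delta^2\mathcal R)\to0$. Replacing $\tau$ by $\delta\tau$ shrinks the class and leaves (3) at least $\delta^2\mathcal R$. Lemma 6 then gives $\mathcal M\ge(1-o(1))\delta^2\mathcal R$, a contradiction. □

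The theorem identifies when the bias term in (2) is unavoidable. If $n\theta^2\tau^2\ll m^2$, it appears in the minimax risk with constant one. If also $K_0=o(m^2)$ and $\gamma\to0$, the bound (9) for the source's estimator is at most $(1+o(1))\mathcal R$. If instead $n\theta^2\tau^2\gg m^2$, the bias term can be reduced by the diverging factor $n\theta^2\tau^2/m^2$.

N.B. When $\tau$ and $n\theta^2/m^2$ both stay away from zero, we determine the order of $\mathcal M$ but not its constant. Some upper limit on $n$ is needed in (13): without noise, an exponentially large sample contains enough complete rows to recover $\beta^*$ exactly.

## 7 Choosing the weight from the data

The weight (17) is tuned to the worst $\|\Delta\beta^*\|$ in the class. For constant $\theta$, a fourth-moment condition lets us adapt to its actual value. We combine a biased and a nearly unbiased estimate by a James–Stein rule, as in Green and Strawderman (1991).

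Let $\widehat\beta_1$ be (4) with $t=1$ and $\lambda_\pm=1\pm\tau$. Define

$$\widehat M_k=\min\Big\{m^2,\ \frac1{n\theta^2}\sum_i\widetilde X_{ik}^2\big(\|\widetilde X_i\|^2-\widetilde X_{ik}^2\big)\Big\},\qquad \widehat\omega=\frac{1-\theta}{n\theta^2}\sum_k\widehat M_k\widehat\beta_{1,k}^2.$$

With $\phi_\omega(x)=\min(1,\omega/\|x\|^2)\,x$ and $\phi_\omega(0)=0$, put

$$\widehat\beta_{\rm ad}=\widehat\beta_1+\phi_{\widehat\omega}\Big(\frac1n\mathring{\mathbf X}^TY-\widehat\beta_1\Big).$$

This still takes one pass. The bound $\tau$ now enters only through the step sizes.

**Theorem 9.** *Fix $\theta\in(0,1)$. Consider a sequence of models satisfying the Assumption, with $\beta^*\ne0$, $\|\Delta\|\le\tau\to0$, $m^2/n\to0$ and*

$$K=\sup_{\|x\|=1}\mathbb E(x^TX)^4=o(m^2).$$

*Let $\mathcal R^*$ be (3) with $B$ replaced by $\|\beta^*\|$ and $\tau$ replaced by $\|\Delta\beta^*\|/\|\beta^*\|$. Then*

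$$\mathbb E\|\widehat\beta_{\rm ad}-\beta^*\|^2\le(1+o(1))\mathcal R^*.$$

*Proof.* Constants may depend on $\theta$, and bars denote averages over rows. Write $B=\|\beta^*\|$ and $s^2=(\sigma^2p+m^2B^2)/n$, so that $s^2\asymp\mathcal R^*\asymp R_1$.

**Linearizing $\widehat\beta_1$.** Here $\kappa\asymp m^2/n\to0$. After division by $N_n$, the first and third terms of (5) are $o(s)$ in $L^2$, the third by Lemma 3. The $g_i$ are centered, $n/(\mu N_n)\to1$, and

$$\|\Phi_{in}-I\|\le\frac{2\tau}{1-\tau}\log\frac ni,\qquad \frac1n\sum_{i\le n}\log^2\frac ni\le2.$$

It follows that

$$\|\widehat\beta_1-\beta^*-\bar\zeta-\bar W\|_{L^2}=o(s). \tag{19}$$

**Replacing $\widehat\omega$.** Let $\omega=\mathbb E\|\bar W\|^2$. Before truncation, $\widehat M_k$ is unbiased for $M_k$ with variance at most $Cm^6/n$. Truncation only reduces its error, so $\mathbb E|\widehat M_k-M_k|=o(m^2)$ uniformly in $k$. By Lemma 1,

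$$|\sqrt{\widehat\omega}-\sqrt\omega|\le\frac C{\sqrt n}\Big[m\|\widehat\beta_1-\beta^*\|+\Big(\sum_k|\widehat M_k-M_k|\beta_k^{*2}\Big)^{1/2}\Big],$$

which is $o(s)$ in $L^2$.

The map $\phi_\omega(x)$ is $1$-Lipschitz in $x$ and $2$-Lipschitz in $\sqrt\omega$. Also $\mathring{\mathbf X}^TY/n=\beta^*+\bar\zeta+\bar U$. Together with (19), this shows that, up to $o(s)$ in $L^2$, the error of $\widehat\beta_{\rm ad}$ is

$$\bar\zeta+\bar W+\ell D,\qquad D=\bar U-\bar W,\qquad \ell=\min(1,\omega/\|D\|^2),$$

with $\ell=1$ if $D=0$.

**The risk.** The term $\bar\zeta$ has mean zero given the design and mask, so it contributes at most $\sigma^2p/(n\theta)$. Put $x=\mathbb E\|\bar U\|^2$, so that $\mathbb E\|D\|^2=x+\omega$. The factor $\ell$ minimizes $\ell^2\|D\|^2-2\ell\omega$ over $[0,1]$. Comparing it with the constant $\omega/(x+\omega)$ gives

$$\mathbb E\|\bar W+\ell D\|^2\le\frac{x\omega}{x+\omega}+2\,\mathbb E\big[\ell\,|\langle\bar W,D\rangle+\omega|\big]. \tag{20}$$

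The fraction increases in both arguments. By Lemma 1, $x\le\|\Delta\beta^*\|^2+(1+\tau)\theta\rho B^2$ and $\omega\le(1-\theta)\rho B^2$. In view of (18), it remains to show that the last term in (20) is $o(s^2)$.

For a fixed vector $y$, (8) gives

$$\langle W,y\rangle=(y^T\mathring X)(X-\mathring X)^T\beta^*-\sum_jy_j\beta_j^*\mathring X_j(X_j-\mathring X_j).$$

Condition on the mask. Cauchy–Schwarz for the product and Minkowski for the sum show that

$$\mathbb E\langle W,y\rangle^2\le CKB^2\|y\|^2. \tag{21}$$

Write $D=\Delta\beta^*+\bar\xi$, where $\xi_i=(S_i-\Sigma)\beta^*$. We have $\ell\|\Delta\beta^*\|\le\sqrt\omega+\|\bar\xi\|$, which is $O(s)$ in $L^2$ by (7). Applying (21) in the direction of $\Delta\beta^*$ gives

$$\mathbb E\big[\ell\,|\langle\bar W,\Delta\beta^*\rangle|\big]\le CsB\sqrt{K/n}=o(s^2).$$

Finally, $\langle\bar W,\bar\xi\rangle$ has mean $-\omega$. Expand it into pairs of rows, and use $\|W_1\|\le Cm^2B$, (7) and (21). This gives

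$$\operatorname{Var}\langle\bar W,\bar\xi\rangle\le\frac{\mathbb E\langle W_1,\xi_1\rangle^2}{n^3}+\frac{2\,\mathbb E\langle W_1,\xi_2\rangle^2}{n^2}\le CB^4\Big(\frac{m^6}{n^3}+\frac{Km^2}{n^2}\Big)=o(s^4).$$

The last two displays bound the remaining term in (20) by $o(s^2)$. □
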